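# Identifying the Latent Structure that Drives a Nonstationary Vector Autoregression: A Graphical Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Gaussian structural vector autoregressions, of any lag order, whose nonstationarity comes from exogenous latent processes. The latents are first-order autoregressive, act with a lag of one period, may cause one another acyclically, and may include parentless random walks. We show that if the graph satisfies a disjoint-paths condition, then among generic models of this kind the observed series determine the joint dynamics of the observed and latent processes, up to the order and scale of the latents. The whole causal graph is then identified up to Markov equivalence, as it would be if the latents were measured. The condition requires fewer random walks than observed series, but it needs no pure children and places no bound on the number or depth of the other latents. Under the same assumptions, a penalized score recovers the equivalence class from one trajectory, given any finite list of candidates that contains the true graph.

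## 1 Introduction

Cointegrated economic series are often thought to be driven by unmeasured stochastic trends, whose influence may pass through other unmeasured processes before it reaches the data. Malinsky and Spirtes [19] proposed learning a partial ancestral graph (PAG) over the measured variables of such a system. They closed by asking whether one could also determine which latent processes cause which measured ones, and how the latents are causally related to each other.

We answer both questions for exogenous, acyclic, first-order latent processes with generic parameters. Our graphical requirement is that each latent has at least two children and that these children reach the measured series along disjoint paths. A slightly stronger version applies when there are several trends. In this setting nothing about the graph is lost by failing to measure the latents. Their number, their effects and the edges among them are identified. So are the edges among the measured series, apart from the contemporaneous orientations that Markov equivalence leaves open. The errors are Gaussian, the graph is unknown, and competing graphs need not meet the requirement.

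Section 2 describes the model and earlier work, and gives an example in which conditional independence is uninformative. Section 3 states the identification and consistency theorems. Section 4 shows that no part of the graphical condition can simply be dropped. All proofs are in the supplement.

## 2 Background

Let $\mathbf X_t$ contain $k$ observed processes and $\mathbf L_t$ contain $l$ latent processes. We write $\top$ for transposition and reserve primes for a second model. For a rational matrix function $F$, put $F^*(z)=F(1/z)^\top$.

### 2.1 Structural VAR models with latent drivers

We consider the structural vector autoregression (SVAR)

$$
\begin{aligned}
\Gamma_0\mathbf X_t&=\Gamma_1\mathbf X_{t-1}+\dots+\Gamma_p\mathbf X_{t-p}+\Lambda\mathbf L_{t-1}+\boldsymbol\varepsilon_t,\\
\mathbf L_t&=E\mathbf L_{t-1}+\boldsymbol\eta_t .
\end{aligned}\tag{1}
$$

The errors $\boldsymbol\varepsilon_t$ and $\boldsymbol\eta_t$ have diagonal covariance matrices $D$ and $Q$. Write

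$$\Gamma(z)=\Gamma_0-\sum_{s=1}^p\Gamma_sz^s,\qquad \Sigma=\Gamma_0^{-1}D\Gamma_0^{-\top},\qquad a_m=E_{mm}.$$

The *dynamic DAG* $\mathcal G$ has a vertex for each process at each time, and edges for the nonzero structural coefficients. Two dynamic DAGs are *Markov equivalent* if they have the same adjacencies and unshielded colliders. They can then differ only in the directions of contemporaneous edges.

The *driver graph* has one vertex per process. It contains $m\to n$ when a latent process $m$ directly causes a different process $n$, latent or observed. Observed processes are sinks in this graph. Children, paths, ancestors and descendants will always refer to the driver graph. We write $ch(m)$ for the children of $m$, and count a vertex among its own ancestors and descendants.

Independence-based methods for time series [18, 19, 13] return a PAG, which does not represent individual latent processes. Hoover [16] and Johansen [17] study what cointegration and adjustment coefficients reveal about first-order systems with latent trends. For stationary first-order systems with $l\le k$, Geiger et al. [12] identify the observed transition matrix and the confounders' loadings from non-Gaussian errors. Using covariances alone, with exogenous latents, they obtain at most $\binom{2k}{k}$ candidates for the transition matrix. Carlini and Gagliardini [8] identify a VAR with fewer dynamic factors than series, the factors being fixed by a normalization. Hochsprung et al. [15] and Reiter et al. [21] give criteria for identifying confounded effects in a given graph. Salehkaleybar et al. [22] recover certain tree-shaped latent networks, but their latents cannot depend on their own past.

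For independent samples, rank-based discovery of causally related latents relies on pure children [9], meaning children with no parents outside a given group. Adams et al. [1] characterize identifiability for non-Gaussian or heterogeneous data by a bottleneck condition and a non-redundancy condition. For latents other than trends, our graphical requirement is weaker than theirs; for instance, two latents may have identical children. Disjoint paths from the children of a vertex also appear in Hendrickx et al. [14], who identify a network of known topology from its responses to known inputs. Here neither the topology nor the inputs are available.

### 2.2 Latent trends and conditional independence

Take two observed series and $n$ layers of two latent processes each. Both latents in the bottom layer cause both observed series. Each latent in a higher layer causes both latents in the layer beneath it. A single random walk causes both latents in the top layer. Call this system a *ladder*.

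Any two observed vertices, at any two times, are joined by a collider-free path through the time-copies of one bottom-layer latent. No set of observed vertices d-separates them. The independence model over $\mathbf X$ is therefore the same for every $n$ and for every choice of direct edges between the two series. Nevertheless, Theorem 1 shows that for generic parameters these two series determine $n$, every edge of the ladder, and the observed edges up to Markov equivalence.

## 3 A spectral approach

The second-order behavior of $\mathbf X_t$ is summarized by the pseudo-spectrum

$$
\Phi=\Gamma^{-1}(D+\Psi)(\Gamma^*)^{-1},\qquad \Psi=HQH^*,\qquad H(z)=z\Lambda(I-Ez)^{-1}.\tag{2}
$$

Under the assumptions below, $\Delta\mathbf X_t=\mathbf X_t-\mathbf X_{t-1}$ has limiting spectral density $|1-z|^2\Phi(z)/2\pi$ on the unit circle. Thus the observed distribution determines the rational function $\Phi$.

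Each latent process leaves a pole in $\Phi$ at $z=1/a_m$. Separating sources by their different persistence is a familiar idea [5], as is separating an autoregressive signal from white noise [20]. Two further problems arise in (1). The latent poles are mixed with the roots of $\det\Gamma$, and nothing labels which are which. Moreover, the residue at a latent pole combines contributions from that latent's ancestors and descendants.

### 3.1 The linking condition and identification

We assume the following.

**A1** The data follow (1) for all $t\in\mathbb N$, given fixed initial values. The errors are mutually and serially independent, centered and Gaussian, with positive variances. The matrix $\Gamma_0$ has unit diagonal and is triangular in some ordering of the variables. Also $\det\Gamma(z)\ne0$ for $|z|\le1$.

**A2** The driver graph is acyclic, and every latent has a directed path to an observed process. Each latent $m$ is either a *trend*, which has $a_m=1$ and no parents, or is *stable*, with $0<|a_m|<1$.

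**A3** The free parameters are algebraically independent over $\mathbb Q$. These are the error variances and the edge coefficients of $\mathcal G$, other than the unit coefficients of the trends.

We regard the choice of trends as part of the graph. All unit roots originate in the trends, but stable latents and observed series can inherit them. Feedback and contemporaneous effects among the observed series are allowed. Assumption A3 plays the role of faithfulness. For each graph it holds at Lebesgue-almost every parameter value.

**Definition 3.1.** *A set of processes is* linked *if the driver graph contains vertex-disjoint directed paths, one from each member, ending at observed processes. An observed process counts as a path by itself. The graph $\mathcal G$ satisfies the* linking condition *if:*

1. *every latent has at least two children;*
2. *for every stable latent $m$, the set $ch(m)$ is linked;*
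3. *for every trend $m$, the set consisting of $ch(m)$ and all the other trends is linked.*

The condition can be checked with one maximum-flow computation per latent. It forces fewer than $k$ trends, so the observed series have a stationary linear combination. When trends have only observed children, part 3 is a graphical form of the classical rank condition that excludes factor rotations [2]. Every ladder satisfies the condition.

**Theorem 1.** *Suppose two models satisfy A1–A3 and have the same $\Phi$. They may have different graphs, lag orders and numbers of latents. If the first graph satisfies the linking condition, then $l'=l$ and, after permuting and rescaling the latents of the second model,*

$$
E'=E,\quad Q'=Q,\quad (\Gamma_0')^{-1}\Lambda'=\Gamma_0^{-1}\Lambda,\quad (\Gamma_0')^{-1}\Gamma'(z)=\Gamma_0^{-1}\Gamma(z),\quad \Sigma'=\Sigma.\tag{3}
$$

*Thus $(\mathbf X_t,\mathbf L_t)$ has the same transition law in both models, and the two dynamic DAGs, latent vertices included, are Markov equivalent.*

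The graphical conclusion cannot be improved, since Markov equivalent Gaussian DAGs are indistinguishable even when every variable is measured.

The proof first shows that exchanging latent poles with roots of $\det\Gamma$ would make an error covariance matrix asymmetric. This isolates $\Psi$. The column spaces of its residues, together with the space spanned by the trends, then determine the linear span of the contributions of the individual latent shocks. Cointegration information enters at this point. Finally, we match those contributions one at a time, from children to parents.

### 3.2 Consistency of a score

Let $\mathfrak G$ be a finite list of graphs of the kind allowed by A1 and A2, with lag orders at most $\bar p$ and at most $\bar l$ latents. It may contain all such graphs. Put $\nu=k\bar p+\bar l+1$. From $T$ observations, let $\hat\gamma$ collect the matrices $T^{-1}\sum_t\Delta\mathbf X_{t+s}\Delta\mathbf X_t^\top$ for $0\le s\le2\nu$.

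For a graph $\mathcal G$, let $\gamma_{\mathcal G}(\theta)$ collect the corresponding limiting autocovariances at parameter $\theta$. Let $\mathcal M_{\mathcal G}$ be the image of this map over the parameters allowed by A1 and A2. Let $d(\mathcal G)$ be the generic rank of its Jacobian, the model dimension of [11]. Define

$$
S_T(\mathcal G)=-T\inf_{\gamma\in\mathcal M_{\mathcal G}}\|\hat\gamma-\gamma\|^2-d(\mathcal G)\log T.\tag{4}
$$

As [19] explains, differencing introduces correlations that mislead independence-based search. They do no harm here because $\gamma_{\mathcal G}$ accounts for them.

**Theorem 2.** *Suppose the data satisfy A1–A3 with graph $\mathcal G\in\mathfrak G$. With probability tending to one, every maximizer $\hat{\mathcal G}$ of (4) over $\mathfrak G$ has parameters that satisfy A1–A3 and reproduce $\Phi$. On this event, $\hat{\mathcal G}$ satisfies the linking condition if and only if $\mathcal G$ does. When they do, they are Markov equivalent up to relabeling the latents.*

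In the large-sample limit, the linking condition can therefore be checked on the output. The proof compares model dimensions, as [10, 3] do for independent samples.

## 4 Limits of identification

Theorem 1 fails if any one part of Definition 3.1 is removed.

*Part 1.* Put $g_a=(1-az)(1-a/z)$. Two independent latents with the same single observed child and unit loadings contribute $q_1/g_{a_1}+q_2/g_{a_2}$ to $\Psi$, where $q_m=Q_{mm}$. If $0<a_2<a_1<1$, this equals

$$
\frac{q_2+q_1a_2/a_1}{g_{a_2}}+\frac{q_1(1-a_2/a_1)(1-a_1a_2)}{g_{a_1}g_{a_2}},
$$

which is the contribution of a chain $L_1\to L_2\to X$.

*Part 2.* Let $L_1\to L_2$, and let both latents cause $X_1$ and $X_2$. Scale them so that $Q=I$. An orthogonal change of latent coordinates preserves $\Phi$, and one such change makes $E$ triangular with its eigenvalues in the opposite order. The data cannot tell whether the more persistent latent causes the less persistent one or the reverse.

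*Part 3.* Let two trends have the same three observed children. A rotation of the standardized trends preserves $\Phi$ and can delete one of the six edges.

Some restriction on the lags at which latents act is also needed. Let a trend have loading polynomial $z\{\lambda+\mu(1-z)\}$. Replacing $\mu$ by $\mu+s\lambda$ changes $\Psi$ by a constant matrix, because $(1-z)^{-1}+(1-1/z)^{-1}=1$. If the observed graph is complete, a small change of this kind can be absorbed into $\Sigma$, which is then not identified.

## 5 Conclusion

Under A1–A3 and the linking condition, a Gaussian SVAR with unmeasured driving processes reveals as much about its causal graph as a fully measured one. The condition is sufficient, and we have not characterized all identifiable graphs. The theorems do not cover feedback into or among the latents, higher-order latent dynamics, or unit roots of $\det\Gamma$. Consistency is pointwise, and deep latent layers may require very long series. An efficient search for the maximizer of (4), and a study of its finite-sample behavior, remain open.

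---

# Supplementary material

We call numbers *generic over* a field $K$ if they are algebraically independent over $K$. They are then also generic over its algebraic closure, and a rational function over $K$ that vanishes at them vanishes identically. We write $u\parallel v$ when two vectors are linearly dependent.

## A Paths and poles

For the latent block we use the variable $w=1/z$. For an observed process $i$, let $h_i=e_i$, the $i$th unit vector. For a latent $m$, let $h_m(w)$ be the corresponding column of $\Lambda(wI-E)^{-1}$. If $x_{nm}$ is the coefficient of $m\to n$, then

$$
h_m=\frac{f_m}{w-a_m},\qquad f_m=\sum_{n\in ch(m)}x_{nm}h_n,\qquad \Psi=\sum_m q_mh_mh_m^*.\tag{5}
$$

Put $c_m=f_m(a_m)$. Iterating (5) gives the *path expansion*

$$
h_m(w)=\sum_{i}\ \sum_{\text{paths }\pi\text{ from }m\text{ to }i}\frac{x^\pi}{\prod_{\text{latent }n\in\pi}(w-a_n)}\,e_i,\tag{6}
$$

where $x^\pi$ is the product of the edge coefficients on $\pi$. Distinct paths give distinct monomials. The numbers $a_n$ along a path are distinct, since a path contains at most one trend.

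**Lemma 1.** *Assume A1–A3.*

*(a) The poles of $h_n$ are exactly the $a_m$ with $m$ a latent descendant of $n$. They are simple, with residues $\kappa_{mn}c_m$, where $c_m\ne0$, $\kappa_{mn}\ne0$ and $\kappa_{mm}=1$.*

*(b) Let $w_0\in\mathbb Q(a_1,\dots,a_l)$. The vectors $h_n(w_0)$ indexed by a linked set are linearly independent, provided they are finite. The same holds with $f_n$ in place of $h_n$ for the trends in the set.*

*(c) The functions $h_n$, with $n$ observed or stable, are linearly independent over $\mathbb R$.*

*(d) Under the linking condition, no $h_n$ vanishes at a point of $\mathbb C$.*

*Proof.* (a) In (6), split each path through $m$ at $m$. The residue factors into a sum $\kappa_{mn}$ over paths from $n$ to $m$ and the sum $c_m$ over paths leaving $m$. Both are nonzero polynomials in the edge coefficients, so they are nonzero by A3.

(b) The entries are polynomials in the edge coefficients over $\mathbb Q(a_1,\dots,a_l)$. Setting all coefficients off the disjoint paths to zero leaves nonzero multiples of distinct unit vectors. Some maximal minor is therefore a nonzero polynomial, and A3 applies.

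(c) If a linear relation involves latents, choose one with no other ancestor in the relation. By (a), its pole cannot cancel. So the relation involves only the $e_i$, and it is trivial.

(d) Use induction from children to parents; the claim is clear for observed $n$. Let $F$ have columns $h_j$ for $j\in ch(n)$, and write $f_n=Fx$. By (b), $F$ has full column rank over $\mathbb R(w)$. Suppose $h_n(w_0)=0$. Then $F(w_0)$ is finite by (a), and $F(w_0)x=0$. So $w_0$ is a root of a nonzero minor of $F$, and is algebraic over the field generated by the coefficients of $F$. As $x$ is generic over that field, $F(w_0)=0$. This contradicts the induction hypothesis. ∎

For real weights $\mu_n$ and a stable latent $m$, part (a) gives

$$
\operatorname*{Res}_{w=a_m}\sum_n\mu_nh_nh_n^*=c_m\Big(\sum_{n\text{ ancestor of }m}\mu_n\kappa_{mn}h_n(1/a_m)\Big)^{\top},\tag{7}
$$

$$
\lim_{w\to1}(w-1)(1/w-1)\sum_n\mu_nh_nh_n^*=\sum_{n\text{ trend}}\mu_nc_nc_n^\top.\tag{8}
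$$

Each $h_n(1/a_m)$ is finite because $|1/a_m|>1$, and nonzero by part (b).

**Lemma 2.** *Assume A1–A3. The roots of $\det\Gamma$ are simple and differ from the numbers $z_m=1/a_m$. The poles of $\Phi$ in $1<|z|<\infty$ are exactly these roots and the $z_m$ with $m$ stable. Each pole is simple with a residue of rank one. The column space of the residue is $\ker\Gamma(\zeta)$ at a root $\zeta$, and is spanned by $\Gamma(z_m)^{-1}c_m$ at $z_m$.*

*Proof.* Regard $\det\Gamma(z)$ as a polynomial in $z$ and the free coefficients. It has degree at most one in each coefficient, so a repeated factor could involve only $z$. Setting all free coefficients to zero gives the polynomial $1$, so there is no such factor. By Gauss's lemma and A3, the roots are simple. They are algebraic over the coefficients of $\Gamma$, whereas $z_m$ is not when $m$ is stable. By A1, none equals $1$.

In the stated region $H^*$ and $\Gamma^*$ are analytic and $\Gamma^*$ is invertible, so there are no other poles. At a root $\zeta$, the residue of $\Gamma^{-1}$ is $v_\zeta u_\zeta^\top$, where $v_\zeta$ and $u_\zeta$ are right and left null vectors of $\Gamma(\zeta)$. The row $u_\zeta^\top(D+\Psi)$ is nonzero at $\zeta$, because the diagonal of $D$ is generic over the other parameters. This proves the claim at $\zeta$. At $z_m$, apply (7) with $\mu_n=q_n$. The sum is nonzero because the $q_n$ are generic over the other parameters. ∎

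## B The observed block

**Proposition 1.** *Under the hypotheses of Theorem 1, there is a constant invertible matrix $M$ such that $\Gamma'=M\Gamma$, $D'=MDM^\top$ and $\Psi'=M\Psi M^\top$.*

The reduction to finitely many choices of roots follows the idea of [12]. Formula (11) is a case of zero–pole interpolation [4], which we derive directly.

*Proof.* Put $R=\Gamma'\Gamma^{-1}$, so that $D'+\Psi'=R(D+\Psi)R^*$. Since $E$ is invertible, $H$ is finite at $z=\infty$. As $H(0)=0$, the function $\Psi$ vanishes at $z=0$, and likewise $\Psi'$. The matrix $R(0)$ is invertible. Letting $z\to0$ shows that $R(\infty)$ is finite and invertible, with

$$R(0)\,D\,R(\infty)^\top=D'.\tag{9}$$

In particular, $\det\Gamma$ and $\det\Gamma'$ have equal degree.

Let $\mathcal Z$ be the set of roots of $\det\Gamma$ that are not roots of $\det\Gamma'$. Apply Lemma 2 to both models. The roots of $\det\Gamma'$ that are not roots of $\det\Gamma$ are the $z_m$ for $m$ in some set $\mathcal N$ of stable latents, and $|\mathcal N|=|\mathcal Z|$. At a common root, $\Gamma$ and $\Gamma'$ have the same kernel, so $R$ has no pole there. For $m\in\mathcal N$, the kernel of $\Gamma'(z_m)$ is spanned by $\Gamma(z_m)^{-1}c_m$. Hence, for some vectors $b_\zeta$,

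$$
R(\infty)^{-1}R(z)=I+\sum_{\zeta\in\mathcal Z}\frac{b_\zeta u_\zeta^\top}{z-\zeta},\qquad R(z_m)c_m=0\quad(m\in\mathcal N).\tag{10}
$$

We scale each $u_\zeta$ to be algebraic over the coefficients of $\Gamma$. If $\mathcal Z$ is empty, then $R$ is constant and the proposition follows from (9). Suppose it is not empty.

Define a square matrix $P$ by $P_{\zeta m}=u_\zeta^\top c_m/(z_m-\zeta)$. We claim that $P$ is invertible. If $\xi^\top P=0$, put $y(z)=\sum_\zeta\xi_\zeta u_\zeta^\top/(z-\zeta)$. Then $y\Gamma$ is a polynomial row vector. It annihilates $\ker\Gamma'$ at every root of $\det\Gamma'$: at common roots because the kernels agree, and at $z_m$ because $y(z_m)c_m=0$. So $yR^{-1}=y\Gamma(\Gamma')^{-1}$ has no poles. It vanishes at infinity and is therefore zero, which gives $\xi=0$.

Let $C$ and $U$ have columns $c_m$ and $u_\zeta$, and let $Z=\operatorname{diag}(\zeta)$. Solving (10) for the $b_\zeta$ gives

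$$J:=R(\infty)^{-1}R(0)=I+CP^{-1}Z^{-1}U^\top.\tag{11}$$

By (9), $JD$ is symmetric, so $J_{ij}D_{jj}=J_{ji}D_{ii}$. By (11), the entries of $J$ are algebraic over the coefficients of $\Gamma$, $\Lambda$ and $E$. The variances are generic over these coefficients. Hence $J$ is diagonal.

Now treat the $z_m$, $m\in\mathcal N$, as complex variables in the right side of (11), keeping all other parameters fixed. By A3, its off-diagonal entries vanish identically. Since $\det P\ne0$, there is a bijection $\sigma:\mathcal N\to\mathcal Z$ with $u_{\sigma(m)}^\top c_m\ne0$ for all $m$. Put $\epsilon_m=z_m-\sigma(m)$ and consider the point $\epsilon=0$.

At this point the own-lag coefficients along every path are still distinct. So $c_m$ is finite, and every path still contributes its own monomial with a nonzero factor. Thus $u_{\sigma(m)}^\top c_m$ remains nonzero. By the linking condition, $c_m$ has at least two nonzero entries. The matrix $P\operatorname{diag}(\epsilon)$ is analytic at $\epsilon=0$, where its only nonzero entries are $u_{\sigma(m)}^\top c_m$ in positions $(\sigma(m),m)$. Therefore

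$$
J=I+\sum_{m\in\mathcal N}\epsilon_m\,\frac{c_mu_{\sigma(m)}^\top}{\sigma(m)\,u_{\sigma(m)}^\top c_m}+O(\|\epsilon\|^2),
$$

with $c_m$ evaluated at $\epsilon=0$. Each $c_mu_{\sigma(m)}^\top$ must then be diagonal. This is impossible for a rank-one matrix with two nonzero rows. ∎

## C Proof of Theorem 1

Proposition 1 gives the last two equalities in (3). Let $K_0$ be the field generated by the entries of $\Sigma$ and the coefficients of $\Gamma_0^{-1}\Gamma(z)$. Given a causal ordering, $\Gamma_0$ and $D$ are rational functions of $\Sigma$. So $K_0$ is generated by $(\Gamma,D)$, and equally by $(\Gamma',D')$. It contains the entries of $M$, and the remaining free parameters of either model are generic over it.

Replace every $h'_n$, $f'_n$ and $c'_n$ by its product with $M^{-1}$. Lemma 1(a)–(c) and formulas (7) and (8) remain valid, and

$$\Psi=\sum_mq_mh_mh_m^*=\sum_nq'_nh'_n(h'_n)^*.\tag{12}$$

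By (7), the poles of $\Psi$ in $|w|<1$ are the own-lag coefficients of the stable latents of either model. We use these numbers to give the stable latents common labels. Then $c_m\parallel c'_m$ for each stable $m$. By (8), the vectors $c_m$ of the trends span the same space $\mathcal T$ in both models.

**Step 1: each $h'_n(h'_n)^*$ lies in the real span $\mathcal S$ of the $h_mh_m^*$.**

Let $K'$ be generated over $K_0$ by the entries of $\Lambda'$ and $E'$. We show, by induction from children to parents in the first model, that a nonzero constant multiple of each $h_m$ has coefficients in $K'$.

Let the columns of $F$ be such multiples for the children of $m$, and write $f_m=Fx$. By Lemma 1(b), $F(a_m)$ has full column rank. If $m$ is stable, the condition $F(a_m)x\parallel c'_m$ determines $x$ up to scale by linear equations over $K'$.

If $m$ is a trend, part 3 of the linking condition and Lemma 1(b) show that the columns of $F(1)$, together with the vectors $c_n$ of the other trends, are linearly independent. So the column space of $F(1)$ meets $\mathcal T$ exactly in the line through $c_m$. The condition $F(1)x\in\mathcal T$ again determines $x$ up to scale over $K'$. This completes the induction. It also shows that the vectors $c_m$ of the trends of the first model are linearly independent.

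After clearing a common denominator, membership in $\mathcal S$ is thus expressed by linear equations over $K'$. The right side of (12) satisfies these equations, and the $q'_n$ are generic over $K'$. Hence each $h'_n(h'_n)^*$ satisfies them.

**Step 2: comparison at one pole.**

List the latents of the second model with children before parents and trends last. We prove by induction that each $h'_m$ is a constant multiple of a latent column of the first model, namely of $h_m$ when $m$ is stable.

Let $\mathcal P$ be the set of stable latents already treated. By Lemma 1(a), $\mathcal P$ contains all latent descendants of its members, in both models. For the next latent $m'$, Step 1 gives

$$h'_{m'}(h'_{m'})^*=\sum_n\mu_nh_nh_n^*.\tag{13}$$

In the rest of this step, ancestry refers to the first model.

*Suppose $m'$ is stable*, and put $m=m'$ and $a=a_m$. The left side of (13) has no pole at $1$, so by (8) all trends have weight zero. Its poles in the unit disc correspond to members of $\mathcal P\cup\{m\}$.

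Every stable $j\notin\mathcal P$ that is not a descendant of $m$ has $\mu_j=0$. Otherwise, take the first such $j$ with $\mu_j\ne0$ in a topological order. Its other ancestors are also outside $\mathcal P$ and are not descendants of $m$, so they have weight zero. Then (7) gives a pole at $a_j$, a contradiction. Comparing residues at $a$ now gives

$$c'_m\,h'_m(1/a)^\top=\mu_m\,c_m\,h_m(1/a)^\top,\qquad\mu_m\ne0.\tag{14}$$

Next, every latent descendant of $m$ other than $m$ lies in $\mathcal P$. Otherwise, let $j$ be the first exception in a topological order. Only $m$ and $j$ can contribute to the residue at $a_j$, so

$$\mu_m\kappa_{jm}h_m(1/a_j)+\mu_jh_j(1/a_j)=0.$$

However, $\{m,j\}$ is linked. Indeed, $m$ has two paths to observed processes that share only $m$, and no path from $j$ contains $m$. So no single vertex meets all paths from $\{m,j\}$ to the observed processes, and Menger's theorem applies. The displayed relation therefore contradicts Lemma 1(b).

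Write $f'=f'_m$, and let $f$ be the multiple of $f_m$ with $f(a)=f'(a)$. By (14),

$$f'(1/a)\parallel f(1/a).\tag{15}$$

*Suppose $m'$ is a trend*, and put $a=1$ and $f'=f'_{m'}$. Now $\mathcal P$ contains all stable latents. Apply (8) to (13). The left side has rank one and the trend vectors $c_n$ are independent. So exactly one trend $m$ has nonzero weight, and $f'(1)f'(1)^\top=\mu_mc_mc_m^\top$.

Let $f$ be the multiple of $f_m$ with $f(1)=f'(1)$. By (13), $f'(f')^*-ff^*$ vanishes to second order at $w=1$. Use a dot for $d/dw$ and put $g=\dot f'(1)-\dot f(1)$. Differentiating gives $gf(1)^\top-f(1)g^\top=0$, that is,

$$\dot f'(1)-\dot f(1)\parallel f(1).\tag{16}$$

In both cases, the children of $m$ in the first model and of $m'$ in the second are observed or lie in $\mathcal P$.

**Step 3: extension to all $w$.**

Let $F_1$ have columns $h_n$ for the children of $m$ in the first model, with each latent column rescaled to equal $h'_n$. Let $F_2$ have columns $h'_n$ for the children of $m'$ in the second model. Write $f=F_1x$ and $f'=F_2x'$, where $x'$ is the vector of edge coefficients out of $m'$. The matrix $F_1(a)$ has full column rank $r=|ch(m)|\ge2$.

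The vector $F_2(a)x'$ lies in the column space of $F_1(a)$, and $x'$ is generic over the field generated by the entries of both matrices. Hence every column of $F_2(a)$ lies in that space. For the reverse inclusion, note that both column spaces are also defined over the field generated by $K_0$, $a$, and the first model's own-lag and outgoing coefficients for members of $\mathcal P$. The coefficients $x_{nm}$ are generic over that field, and $\sum_nx_{nm}h_n(a)$ lies in the column space of $F_2(a)$. So the two column spaces are equal.

By (6), the entries of $F_1$ and $F_2$ are rational functions over $K_0$ of the following arguments: the differences $w-a_n$ for $n\in\mathcal P$, and the second model's edge coefficients out of $\mathcal P$. At $w=a$ these arguments are generic over $K_0$, even when $a=1$. The same is true at $w=1/a$. The equality of column spaces therefore holds identically, and

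$$F_2(w)=F_1(w)B(w),\qquad x=B(a)x'.$$

Here $B$ is a rational function of the same arguments. It is finite and has rank $r$ at $a$ and at $1/a$, and $F_1$ has full column rank at both points.

Conditions (15) and (16) become, respectively,

$$B(1/a)x'\parallel B(a)x',\qquad \dot B(1)x'\parallel B(1)x'.$$

As $x'$ is generic, the relevant relation holds for every vector $x'$.

We use an elementary fact: if $\operatorname{rank}B_1\ge2$ and $B_2v\parallel B_1v$ for all $v$, then $B_2$ is a multiple of $B_1$. To see this, view the rows of $B_1$ and $B_2$ as linear forms $\ell_i$ and $\tilde\ell_i$, with $\ell_1,\ell_2$ independent. The identity $\ell_1\tilde\ell_2=\ell_2\tilde\ell_1$ forces $\tilde\ell_1=s\ell_1$ for a scalar $s$. Then $\ell_1\tilde\ell_i=\ell_i\tilde\ell_1$ gives $\tilde\ell_i=s\ell_i$ for every $i$.

It follows that any ratio $\rho$ of two nonzero entries of $B$ satisfies $\rho(1/a)=\rho(a)$ in the stable case, and $\dot\rho(1)=0$ in the trend case. In the stable case, the shift $\delta=1/a-a$ and the arguments at $w=a$ are jointly generic over $K_0$. So $\rho(w+\delta)=\rho(w)$ identically in $w$ and $\delta$. In the trend case, $\dot\rho$ vanishes at generic arguments and so vanishes identically. Either way $\rho$ is constant in $w$, and

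$$F_2(w)=\beta(w)F_1(w)B_0\tag{17}$$

for a nonzero scalar rational function $\beta$ and a constant matrix $B_0$ of full row rank $r$.

**Step 4: $\beta$ is constant.**

Each of $F_1$ and $F_2$ has three properties:

- It vanishes at no point of $\mathbb C$, by Lemma 1(d).
- Its poles are among the $a_j$ with $j\in\mathcal P$, and are simple with residues of rank one, by Lemma 1(a).
- If it has no pole at such an $a_j$, it has rank $r$ there. In that case $j$ is not a descendant of any process indexing its columns, so $a_j$ is generic over its coefficients.

The matrix $F_1B_0$ inherits these properties, because $B_0$ has a right inverse.

Suppose $\beta$ has a pole at $w_0\in\mathbb C$. As $F_1B_0$ does not vanish there, (17) shows that $F_2$ has a pole at $w_0$. Hence $w_0=a_j$ for some $j\in\mathcal P$, and this pole is simple with residue of rank one. So $F_1B_0$ is finite at $a_j$ and has rank one, contradicting $r\ge2$. The same argument with $1/\beta$, and with the two matrices exchanged, excludes zeros.

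Thus $\beta$ is constant, and so is $B$. Then $f'=F_1Bx'=F_1x=f$. Hence $h'_{m'}$ is a constant multiple of $h_m$, which completes the induction.

**Step 5: parameters and graphs.**

Two trends of the second model cannot be matched to the same trend of the first. By Lemma 1(c), their vectors of outgoing coefficients would be proportional. Each has at least two nonzero entries, since $\operatorname{rank}F_2\ge2$, so this would contradict A3. Every trend of the first model is matched, because its trend vectors form a basis of $\mathcal T$ and those of the second model span $\mathcal T$. Hence $l'=l$.

Relabel and rescale the latents of the second model so that $h'_m=h_m$ for every latent $m$. Equation (5) and Lemma 1(c) give $E'=E$ and $M^{-1}\Lambda'=\Lambda$. The functions $h_mh_m^*$ are linearly independent: (8) forces the trend weights in a relation to vanish, and (7) then does the same for the stable weights, taken in topological order. So (12) gives $Q'=Q$, which proves (3).

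Finally, let $p$ be the larger of the two lag orders. For each model, form the finite DAG on all processes at times $t-p,\dots,t$ (taking $p\ge1$), keeping only edges into time $t$. Give the earlier variables independent Gaussian distributions, with variances generic over all parameters and scale factors above. By (3), the two models yield the same joint distribution.

A linear Gaussian DAG model is faithful unless its parameters satisfy a nonzero polynomial equation with rational coefficients [23], and rescaling variables does not affect faithfulness. The joint distribution is therefore faithful to both finite DAGs. By [24], they have the same adjacencies and unshielded colliders. These include all edges into time $t$ and all unshielded colliders at time $t$ that involve a contemporaneous edge. Colliders formed by two lagged edges are determined by the adjacencies. The dynamic DAGs are therefore Markov equivalent. ∎

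## D Proof of Theorem 2

Fix a candidate model and let $\chi(z)=\det\Gamma(z)\prod_{m\text{ stable}}(1-a_mz)$. By (6), the transfer function from the errors to $\Delta\mathbf X_t$ is $N(z)/\chi(z)$, where $N$ is a polynomial matrix. Both $N$ and $\chi$ have degree at most $\nu$, and $\chi$ has no roots in the closed unit disc. This has three consequences.

First, $\Delta\mathbf X_t$ is a stationary Gaussian ARMA process plus a remainder that decays geometrically in mean square. So $\hat\gamma=\gamma_0+O_P(T^{-1/2})$, where $\gamma_0$ is the true value [7].

Second, by the Yule–Walker equations, each map $\gamma_{\mathcal G}$ is rational over $\mathbb Q$.

Third, the autocovariances obey the recursion with coefficients $\chi$ at lags above $\nu$. For two candidate models, their difference obeys the recursion with coefficients $\chi\chi'$ at lags above $2\nu$. Agreement up to lag $2\nu$ thus implies $\Phi=\Phi'$.

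We use the following facts from real algebraic geometry [6]. The set $\mathcal M_{\mathcal G}$ and its closure are semialgebraic over $\mathbb Q$ and have dimension $d(\mathcal G)$. The frontier $\overline{\mathcal M}_{\mathcal G}\setminus\mathcal M_{\mathcal G}$ is semialgebraic over $\mathbb Q$ and has smaller dimension. The same holds for the image of the parameters at which the Jacobian has rank below $d(\mathcal G)$. Lastly, the coordinates of a point in a $d$-dimensional set that is semialgebraic over $\mathbb Q$ have transcendence degree at most $d$.

Let $d_0$ be the dimension of the true graph. By A3 and the Jacobian criterion for algebraic independence, $\gamma_0$ has transcendence degree $d_0$. The true graph has score at least $-d_0\log T-O_P(1)$. A candidate of larger dimension has score at most $-(d_0+1)\log T$. A candidate whose model does not have $\gamma_0$ in its closure has score at most $-cT$, for some $c>0$, with probability tending to one. As $\mathfrak G$ is finite, with probability tending to one every maximizer satisfies

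$$d(\hat{\mathcal G})\le d_0\qquad\text{and}\qquad\gamma_0\in\overline{\mathcal M}_{\hat{\mathcal G}}.$$

The transcendence degree of $\gamma_0$ then forces $d(\hat{\mathcal G})=d_0$, and keeps $\gamma_0$ out of the two smaller sets described above. So $\gamma_0$ has a preimage at which the Jacobian has rank $d_0$. Let $n$ be the number of free parameters of $\hat{\mathcal G}$. By the constant rank theorem, some $n-d_0$ of them are local coordinates on the fiber over $\gamma_0$. Choose their values to be generic over $\mathbb Q(\gamma_0)$. The resulting parameter generates a field of transcendence degree at least $d_0+(n-d_0)=n$. It therefore satisfies A3, and it reproduces $\Phi$.

If either $\mathcal G$ or $\hat{\mathcal G}$ satisfies the linking condition, apply Theorem 1 with that graph as the first. The two graphs are then Markov equivalent up to relabeling, with the same driver graph and the same trends. In particular, both satisfy the condition. ∎
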